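\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\wtau}{\widetilde{\tau}}
\newcommand{\eqdef}{\coloneqq}
\newcommand{\rms}[1]{\lVert #1\rVert_{\EE}}
\newcommand{\seq}[1]{[\![\,#1\,]\!]}

\title{\bf {\tt AsGrad} without Virtual Iterates:\\
A Short Proof of the Unified Rates for Asynchronous SGD}
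\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the two convergence theorems of the {\tt AsGrad}
framework of Islamov, Safaryan and Alistarh, which concern asynchronous SGD on
smooth non-convex objectives with heterogeneous data. The original argument uses
three sequences of virtual iterates, ten technical lemmas, and a separate descent
analysis for each theorem. We derive both theorems from one lemma about the
actual iterates. The stepsize ranges and the rates are unchanged, and the
schedule may be random and adaptive. We make explicit a counting condition that
the original proof of the first theorem uses, and show that the theorem fails
without it. Finally, we show that the delay-variance term can be deleted from the
first theorem when each new job is assigned at the current model.
\end{abstract}

\section{Introduction}

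In asynchronous stochastic gradient descent (SGD), a server applies each gradient
as soon as a worker delivers it. No worker waits for another, but two errors
arise. The gradients are stale, and, if the workers hold different data, their
order of arrival can pull the model away from the common objective.

Islamov, Safaryan and Alistarh~\cite{asgrad} quantified both errors in a framework
called {\tt AsGrad}. Their main result is a pair of theorems. The first bounds the
average squared gradient norm in terms of the order in which gradients are
\emph{received}. The second assumes bounded gradients and uses the order in which
jobs are \emph{assigned}. Their rates for particular algorithms are obtained from
these two statements.

The proof of the first theorem in~\cite{asgrad} follows a virtual sequence that is
periodically reset to the true iterate. The resets require their own descent
inequality, and the distances between true, delayed and virtual points are
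controlled by nested recursive estimates. For the second theorem, the argument is
repeated with two more virtual sequences.

Here we regard each block of consecutive updates as one inexact gradient step.
Apart from terms that appear in the final bound, its error depends on a single
unknown: the average distance between the point where a gradient was computed and
the start of the block where it was applied. One linear inequality bounds this
unknown.

\subsection{Contributions}

\begin{itemize}
\item We prove Theorems~1 and~2 of~\cite{asgrad} from a single lemma
(Lemma~\ref{lem:key}). There are no virtual sequences or restarts, and we apply
one descent inequality. Beyond elementary inequalities, we use only Doob's
maximal inequality, which serves to handle adaptive schedules.

\item We show that the assigning process needs no separate descent analysis. Over
any time interval, the assigned and received gradients differ only by the jobs in
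flight at its two ends. This difference can be treated as part of the noise.

\item When each new job is assigned at the current model, we remove the delay
variance from the first theorem (Proposition~\ref{prop:nonu}).
\end{itemize}

\section{Related Works}

\subsection{Asynchronous SGD}

The use of virtual iterates in this area follows Mania et al.~\cite{mania}.
Mishchenko et al.~\cite{mishchenko22} and Koloskova et al.~\cite{koloskova22} used
a virtual sequence that applies each gradient when its job is assigned. It differs
from the true iterate by the gradients in flight, as in
\cite[Lemma~1]{asgrad}. We use this bookkeeping identity, but perform no descent
along that sequence. The double counting behind the stepsize
$1/(L\sqrt{\tau_{\max}\tau_C})$ comes from~\cite{koloskova22,asgrad}.

Closest to our approach in the asynchronous setting is the work of Mahran,
Maranjyan and Richt\'arik~\cite{mahran}, who treat one cycle of updates as a full
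gradient step plus bias and noise. They assume a deterministic cyclic schedule,
so that delays are at most one cycle, and bounded heterogeneity.
Theorem~\ref{th:receive} assumes neither, and its delays may span many blocks. We
know of no earlier proof of the two {\tt AsGrad} theorems other than the original.

\subsection{SGD with Arbitrary Data Ordering}

Treating an epoch as an inexact gradient step is a standard device in the study of
random reshuffling~\cite{mishchenko20,nguyen}. Mohtashami et
al.~\cite{mohtashami} and Lu et al.~\cite{lu} combined it with bounds on partial
sums of gradient errors to cover general orders. Koloskova et
al.~\cite{koloskova24}, building on~\cite{koloskova23}, replaced epochs by periods
of length $\Theta(1/(L\gamma))$ and analyzed them with restarted virtual iterates.
This is the method adopted in~\cite{asgrad}. We keep their period length and return
to the older descent argument. Our contribution is to close that argument under
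the general delays of~\cite{asgrad}, in a form that yields both theorems at once.

\section{Setup}

The goal is to minimize
\[
f(x)\eqdef\frac1n\sum_{i=1}^n f_i(x),\qquad x\in\R^d,
\]
where worker $i$ holds $f_i$ and $f^*\eqdef\inf f>-\infty$.

\subsection{The {\tt AsGrad} Framework}

A \emph{job} $(i,j)$ asks worker $i$ for a stochastic gradient $g_i(x_j)$.
Algorithm~\ref{alg} records the assigned and received jobs in multisets $\cA_t$
and $\cR_t$. Its update is
\begin{equation}\label{eq:update}
x_{t+1}=x_t-\gamma g_{i_t}(x_{\pi_t}),\qquad 0\le\pi_t\le t .
\end{equation}
The output $\hat x_T$ is drawn uniformly from $x_1,\dots,x_T$.

\begin{algorithm}[ht]
\caption{The {\tt AsGrad} scheme of~\cite{asgrad}}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $x_0$, stepsize $\gamma$, initial jobs $\cA_1$ of the form
$(i,0)$, and $\cR_0=\varnothing$
\For{$t=0,\dots,T-1$}
\State receive a job $(i_t,\pi_t)\in\cA_{t+1}\setminus\cR_t$ and put
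$\cR_{t+1}=\cR_t\cup\{(i_t,\pi_t)\}$
\State compute $x_{t+1}$ by \eqref{eq:update}
\State assign a job $(k_{t+1},\alpha_{t+1})$ with $\alpha_{t+1}\le t+1$ and put
$\cA_{t+2}=\cA_{t+1}\cup\{(k_{t+1},\alpha_{t+1})\}$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Special Cases}

Pure, random and shuffled asynchronous SGD all take $\alpha_t=t$. They choose the
next worker as the one that just finished, uniformly at random, or along a random
permutation, respectively. Mini-batch SGD and the variants with waiting issue $b$
jobs at a common model. Rates for these methods are derived in~\cite{asgrad} by
estimating the quantities $\Phi$ and $\widetilde\Phi$ defined below. We do not
revisit those estimates.

\section{Convergence Theory}

\subsection{Theoretical assumptions}

\begin{assumption}\label{as:smooth}
Each $f_i$ is differentiable and $\nabla f_i$ is $L$-Lipschitz.
\end{assumption}

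\begin{assumption}\label{as:noise}
Each job uses its own independent sample, and for every $i$ and $x$ we have
$\EE g_i(x)=\nabla f_i(x)$ and $\EE\|g_i(x)-\nabla f_i(x)\|^2\le\sigma^2$.
\end{assumption}

As is implicit in the variance computations of~\cite{asgrad}, the schedule does
not depend on the sample of a job before that job is received. It may depend on
anything else, including all gradients received so far. We need only two
consequences. First, the noises
\[
\xi_t\eqdef g_{i_t}(x_{\pi_t})-\nabla f_{i_t}(x_{\pi_t})
\]
are martingale differences with $\EE\|\xi_t\|^2\le\sigma^2$. Second, the noises of
the initial jobs are uncorrelated. The next assumption is used only in
Theorem~\ref{th:assign}.

\begin{assumption}\label{as:grad}
Each $f_i$ is $G$-Lipschitz, so that $\|\nabla f_i(x)\|\le G$ for all $x$.
\end{assumption}

\subsection{Notation}

\begin{definition}
The \emph{concurrency} is
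$\tau_C\eqdef\max_{0\le t\le T}|\cA_{t+1}\setminus\cR_t|$. The \emph{maximum
delay} $\tau_{\max}$ is the largest of the delays $t-\pi_t$ and the ages $T-j$ of
the unfinished jobs $(i,j)$. The maximum assigning delay is
$\wtau_{\max}\eqdef\max_{1\le t\le T}(t-\alpha_t)$.
\end{definition}

Conditions on random delays are understood almost surely. Received jobs are
numbered from $0$ and assigned jobs from $1$. To treat both together, fix
$t_0\in\{0,1\}$, let $\cT\eqdef\{t_0,\dots,t_0+T-1\}$, and let
$(i_t,\pi_t)_{0\le t<t_0+T}$ be any random job sequence with $0\le\pi_t\le t$.

\begin{definition}\label{def:window}
The \emph{window} of $t\in\cT$ is $W_t\eqdef\{\pi_t,\dots,t-1\}$. The maximum
\emph{length} and \emph{overlap} of the windows are
\[
\ell\eqdef\max_{t\in\cT}|W_t|,\qquad
\omega\eqdef\max_j|\{t\in\cT:j\in W_t\}| .
\]
\end{definition}

We always have $\omega\le\ell$, because $j\in W_t$ forces $j<t\le j+\ell$.

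\begin{definition}\label{def:phi}
Given an integer period $1\le\tau\le T$, split $\cT$ into
$K=\lceil T/\tau\rceil$ consecutive blocks $B_0,\dots,B_{K-1}$, where $B_k$ starts
at $r_k\eqdef t_0+k\tau$. The \emph{sequence correlations} and the \emph{delay
variance} are
\[
\sigma_{k,\tau}^2\eqdef\max_{t\in B_k}
\EE\Big\|\sum_{j=r_k}^{t}(\nabla f_{i_j}-\nabla f)(x_{r_k})\Big\|^2,
\qquad
\nu^2\eqdef\sum_{t\in\cT}
\EE\Big\|\sum_{j\in W_t}(\nabla f_{i_j}-\nabla f)(x_{\pi_j})\Big\|^2,
\]
and we put
\[
\Phi\eqdef\frac1{\lfloor T/\tau\rfloor}\sum_{k=0}^{K-1}\sigma_{k,\tau}^2
+\frac{\nu^2}{T}.
\]
\end{definition}

As in~\cite{asgrad}, $\Phi$ is defined only for $1\le\tau\le T$, so both theorems
presuppose this. The condition $6L\gamma\le1$ listed there then holds
automatically.

\subsection{Analysis of Gradient Receiving Process}

Here $\omega$ and $\Phi$ refer to the received jobs, with $t_0=0$. The proof
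in~\cite{asgrad} relies on its Lemma~B.3, which amounts to $\omega\le\tau_C-1$. We
use the slightly weaker bound
\begin{equation}\label{eq:overlap}
\omega\le\tau_C .
\end{equation}
It holds whenever jobs are issued at the current model, singly or in batches.
Indeed, in that case $j\in W_t$ implies that the job received at time $t$ lies in
$\cA_{j+1}\setminus\cR_j$.

\begin{theorem}[{\cite[Theorem 1]{asgrad}}]\label{th:receive}
Suppose that Assumptions~\ref{as:smooth} and~\ref{as:noise} and the bound
\eqref{eq:overlap} hold. If $20L\gamma\sqrt{\tau_{\max}\tau_C}\le1$ and
$\tau=\lfloor\frac1{20L\gamma}\rfloor$, then the iterates \eqref{eq:update} satisfy
\[
\EE\|\nabla f(\hat x_T)\|^2
=\cO\Big(\frac{F_0}{\gamma T}+L\gamma\sigma^2+L^2\gamma^2\Phi\Big),
\qquad F_0\eqdef f(x_0)-f^* .
\]
\end{theorem}

Throughout, $\cO$ hides absolute constants. The proof is in
Appendix~\ref{app:receive}. It uses the noise only through the fact that its sums
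over at most $\tau$ consecutive steps have size $\cO(\sqrt\tau\sigma)$.

\begin{remark}\label{rem:overlap}
The bound \eqref{eq:overlap} is not listed among the hypotheses in~\cite{asgrad}.
It can fail if the server assigns old models, and the conclusion can fail with it.
Take $n=1$, $f(x)=x^2/2$, $x_0=1$, exact gradients and one job in flight. Let
$\alpha_t=b\lfloor t/b\rfloor$ with $b=3600$, and let $\gamma=3/b$. Then
$\tau_C=1$ and $\tau_{\max}<b$, so the stepsize condition holds, and
$\sigma=\Phi=0$. However, $x_{qb}=(-2)^q$.

For arbitrary assignments, our proof gives the theorem with $\tau_C$ replaced by
any upper bound on $\omega$. One may always take $\tau_C+\wtau_{\max}$, since a job
whose window contains $j$ is either in flight at time $j$ or is assigned within
the next $\wtau_{\max}$ steps.
\end{remark}

\subsection{Analysis of Gradient Assigning Process}

Let $\widetilde\Phi$ be the quantity of Definition~\ref{def:phi} for the assigned
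jobs $(k_t,\alpha_t)$, with $t_0=1$ and
$(k_0,\alpha_0)\eqdef(i_0,0)$.\footnote{The index $0$ enters $\widetilde\Phi$ only
if $\alpha_t=0$ for some $t\ge1$, and \cite{asgrad} leaves this term unspecified.
Using another initial job, or the sum over all of them, changes each window sum by
at most $2(\tau_C-1)G$ and gives the same theorem.} Let
$y_1\eqdef x_0-\gamma\sum_{(i,0)\in\cA_1}g_i(x_0)$. This point is needed only to
state the result in its original form.

\begin{theorem}[{\cite[Theorem 2]{asgrad}}]\label{th:assign}
Suppose that Assumptions~\ref{as:smooth}--\ref{as:grad} hold. If
$30L\gamma\max\{\wtau_{\max},\tau_C\}\le1$ and
$\tau=\lfloor\frac1{30L\gamma}\rfloor$, then Algorithm~\ref{alg} satisfies
\[
\EE\|\nabla f(\hat x_T)\|^2
=\cO\Big(\frac{F_1}{\gamma T}+L\gamma\sigma^2+L^2\gamma^2\widetilde\Phi
+L^2\gamma^2(\tau_C-1)^2G^2\Big),
\qquad F_1\eqdef\EE f(y_1)-f^* .
\]
\end{theorem}

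The proof is in Appendix~\ref{app:assign}. It needs neither \eqref{eq:overlap} nor
a bound on $\tau_{\max}$. We rewrite \eqref{eq:update} as a step along the gradient
just assigned. This increases every interval sum of the noise by at most
$2(\tau_C-1)G$, which accounts for the last term.

\section{Conclusion}

Both {\tt AsGrad} theorems are instances of one estimate for delayed incremental
gradient descent under a perturbation with small interval sums. For the receiving
process, the perturbation is the sampling noise. For the assigning process, it also
contains the change in the gradients in flight. In both cases, descent from block
to block along the actual iterates is enough.

\appendix

\section{Useful Lemmas}

For a random vector $X$ and a random sequence $(u_t)_{t\in\cT}$, write
\[
\rms{X}\eqdef\big(\EE\|X\|^2\big)^{1/2},\qquad
\seq{u_t}\eqdef\Big(\frac1T\sum_{t\in\cT}\EE\|u_t\|^2\Big)^{1/2}.
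\]
Both satisfy the triangle inequality. For a sequence $\eta=(\eta_j)_{j\ge0}$, let
\[
Z_t(\eta)\eqdef\max_{\max\{0,\,t-\tau\}\le s\le t}
\Big\|\sum_{j=s}^{t-1}\eta_j\Big\|.
\]
In particular, $Z_0(\eta)=0$. The following three facts are standard.

\begin{lemma}\label{lem:descent}
Under Assumption~\ref{as:smooth}, for $0<h\le1/L$ and $x,u\in\R^d$,
\[
\tfrac h2\|\nabla f(x)\|^2\le f(x)-f\big(x-h(\nabla f(x)+u)\big)+\tfrac h2\|u\|^2 .
\]
In particular, $\frac h2\|\nabla f(x)\|^2\le f(x)-f^*$.
\end{lemma}
\begin{proof}
Let $v=\nabla f(x)$. By smoothness, the step changes $f$ by at most
$-h\langle v,v+u\rangle+\frac h2\|v+u\|^2=\frac h2(\|u\|^2-\|v\|^2)$. For the last
claim, take $u=0$.
\end{proof}

\begin{lemma}\label{lem:window}
For any real numbers $u_j$,
\[
\sum_{t\in\cT}\Big(\sum_{j\in W_t}u_j\Big)^2
\le\ell\omega\sum_{j\in\bigcup_tW_t}u_j^2 .
\]
\end{lemma}
\begin{proof}
By Cauchy--Schwarz, the left side is at most $\ell\sum_t\sum_{j\in W_t}u_j^2$, and
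each $j$ occurs at most $\omega$ times.
\end{proof}

\begin{lemma}\label{lem:noise}
Under Assumption~\ref{as:noise}, $\rms{Z_t(\xi)}\le3\sqrt\tau\sigma$ for
$0\le t\le T$.
\end{lemma}
\begin{proof}
Let $p=\max\{0,t-\tau\}$ and $S_s=\sum_{j=p}^{s-1}\xi_j$ for $p\le s\le t$. Then
$Z_t(\xi)\le\|S_t\|+\max_s\|S_s\|$. Doob's inequality for square-integrable
martingales states that $\EE\max_s\|S_s\|^2\le4\EE\|S_t\|^2$. The increments are
orthogonal, so $\EE\|S_t\|^2\le\tau\sigma^2$.
\end{proof}

\section{Proofs for Analysis of Gradient Receiving Process}\label{app:receive}

\subsection{Key Lemma}

The lemma concerns an arbitrary job sequence, with $\ell$, $\omega$ and $\Phi$ as
in Definitions~\ref{def:window} and~\ref{def:phi}. The perturbation $\eta$ need
not be centered or independent of the jobs.

\begin{lemma}\label{lem:key}
Let Assumption~\ref{as:smooth} hold, and let
\begin{equation}\label{eq:rec}
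x_{t+1}=x_t-\gamma\big(\nabla f_{i_t}(x_{\pi_t})+\eta_t\big),\qquad 0\le t<t_0+T .
\end{equation}
Suppose that $20L\gamma\tau\le1$, that $\ell\omega\le4\tau^2$ almost surely, and
that $\rms{Z_t(\eta)}\le\delta$ for all $t\le t_0+T$. Then, with
$F\eqdef\EE f(x_{t_0})-f^*$,
\[
\frac1T\sum_{t=1}^T\EE\|\nabla f(x_t)\|^2
\le60\Big(\frac F{\gamma T}+\frac{\Phi+\delta^2}{\tau^2}\Big).
\]
\end{lemma}

\begin{proof}
For $t\in B_k$, put $\bar x_t\eqdef x_{r_k}$ and write
\begin{equation}\label{eq:block}
x_{t+1}=x_{r_k}-\gamma\big((t+1-r_k)\nabla f(x_{r_k})+e_t\big),\qquad
e_t\eqdef\sum_{j=r_k}^t\big(\nabla f_{i_j}(x_{\pi_j})+\eta_j-\nabla f(x_{r_k})\big).
\end{equation}
Let $v_k\eqdef\rms{\nabla f(x_{r_k})}$ and
$\varepsilon_k\eqdef\frac1\tau\max_{t\in B_k}\rms{e_t}$. We measure the gradients,
the block errors and the distances to the block starts by
\[
V\eqdef\Big(\frac\tau T\sum_kv_k^2\Big)^{1/2},\qquad
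E\eqdef\Big(\frac\tau T\sum_k\varepsilon_k^2\Big)^{1/2},\qquad
Q\eqdef L\seq{x_{\pi_t}-\bar x_t}.
\]
Note that $\seq{\nabla f(\bar x_t)}\le V$. Finally, set
\[
A\eqdef\sqrt{\frac{2F}{\gamma T}},\qquad
N\eqdef\frac{\sqrt\Phi+3\delta}{\tau},\qquad
M\eqdef A+N+Q .
\]
These quantities are finite: the gradients grow at most linearly, so every iterate
is square integrable by induction. We will show that $Q\le M/2$.

\medskip\noindent\textbf{Step 1: block error.}
Add and subtract $\nabla f_{i_j}(x_{r_k})$ in $e_t$. Smoothness and
Cauchy--Schwarz give
\[
\tau\varepsilon_k\le\sigma_{k,\tau}+\delta
+L\Big(\tau\sum_{j\in B_k}\EE\|x_{\pi_j}-\bar x_j\|^2\Big)^{1/2}.
\]
We have $\frac\tau T\sum_k\sigma_{k,\tau}^2\le\Phi$ and $K\tau\le2T$. The triangle
inequality in $\R^K$ therefore yields $E\le N+Q\le M$.

\medskip\noindent\textbf{Step 2: descent.}
Let $h=\gamma\tau$. For $k<K-1$, identity \eqref{eq:block} and
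Lemma~\ref{lem:descent} with $u=e_{r_{k+1}-1}/\tau$ give
\[
\tfrac h2v_k^2\le\EE f(x_{r_k})-\EE f(x_{r_{k+1}})+\tfrac h2\varepsilon_k^2 .
\]
For the last block, which may be short, the same lemma gives
$\frac h2v_{K-1}^2\le\EE f(x_{r_{K-1}})-f^*$. Summing, we get $V^2\le A^2+E^2$.
Hence $V\le A+E\le M$.

\medskip\noindent\textbf{Step 3: motion within a block.}
By \eqref{eq:block}, for $t\in B_k$ both $\rms{x_t-\bar x_t}$ and
$\rms{x_{t+1}-\bar x_t}$ are at most $\gamma\tau(v_k+\varepsilon_k)$. Thus
\begin{equation}\label{eq:drift}
L\max\big\{\seq{x_t-\bar x_t},\ \seq{x_{t+1}-\bar x_t}\big\}
\le L\gamma\tau(V+E)\le\frac M{10}.
\end{equation}

\medskip\noindent\textbf{Step 4: motion within a window.}
By \eqref{eq:rec},
\[
\frac{x_{\pi_t}-x_t}{\gamma}
=\sum_{j\in W_t}(\nabla f_{i_j}-\nabla f)(x_{\pi_j})
+\sum_{j\in W_t}\nabla f(x_{\pi_j})
+\sum_{j\in W_t}\eta_j .
\]
We bound the three sums in the norm $\seq{\cdot}$. The first has norm
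$\nu/\sqrt T\le\sqrt\Phi$.

For the second, apply Lemma~\ref{lem:window} to $u_j=\|\nabla f(x_{\pi_j})\|$,
which satisfies $\seq{u_t}\le V+Q$ by smoothness. The only index that a window can
contain outside $\cT$ is $0$. If $0\in W_t$, then $\pi_t=0=\pi_0$, so $u_0=u_t$.
This index therefore at most doubles $\sum_{j\in\cT}u_j^2$, and the second sum has
norm at most $\sqrt8\,\tau\seq{u_t}\le3\tau(V+Q)$.

For the third, fix a residue modulo $\tau$ and cut $W_t$ just before each of its
elements $j$ with that residue. Each piece has length at most $\tau$ and ends just
before $t$ or just before such a $j$. Its sum is thus bounded by $Z_t(\eta)$ or by
$Z_j(\eta)$, respectively. Averaging over the $\tau$ residues gives
\[
\Big\|\sum_{j\in W_t}\eta_j\Big\|\le Z_t(\eta)+\frac1\tau\sum_{j\in W_t}Z_j(\eta).
\]
By Lemma~\ref{lem:window} and $Z_0(\eta)=0$, the third sum has norm at most
$\delta+2\delta$. Altogether,
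\begin{equation}\label{eq:delay}
L\seq{x_{\pi_t}-x_t}\le L\gamma\tau\,(N+3V+3Q)\le\frac{7M}{20}.
\end{equation}

\medskip\noindent\textbf{Conclusion.}
Adding \eqref{eq:drift} and \eqref{eq:delay} gives $Q\le M/2$, and hence
$M\le2(A+N)$. The points $x_1,\dots,x_T$ are $(x_{t+1})_{t\in\cT}$ if $t_0=0$, and
$(x_t)_{t\in\cT}$ if $t_0=1$. In either case, smoothness and \eqref{eq:drift} give
\[
\Big(\frac1T\sum_{t=1}^T\EE\|\nabla f(x_t)\|^2\Big)^{1/2}
\le V+\frac M{10}\le\frac{11}5(A+N).
\]
By Cauchy--Schwarz,
$(A+N)^2\le(2+1+9)\big(\frac F{\gamma T}+\frac{\Phi+\delta^2}{\tau^2}\big)$. The
claim follows because $12\,(11/5)^2<60$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:receive}}

\begin{proof}
The update \eqref{eq:update} is \eqref{eq:rec} with $t_0=0$ and $\eta=\xi$. By
\eqref{eq:overlap} and the stepsize condition,
\[
\sqrt{\ell\omega}\le\sqrt{\tau_{\max}\tau_C}\le\frac1{20L\gamma}\le2\tau .
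\]
Lemma~\ref{lem:noise} allows us to take $\delta=3\sqrt\tau\sigma$ in
Lemma~\ref{lem:key}, which gives
\[
\EE\|\nabla f(\hat x_T)\|^2
\le60\Big(\frac{F_0}{\gamma T}+\frac{9\sigma^2}{\tau}+\frac\Phi{\tau^2}\Big).
\]
It remains to use $1/\tau\le40L\gamma$.
\end{proof}

\subsection{Removing the Delay Variance}

The following improvement is not needed for either theorem.

\begin{proposition}\label{prop:nonu}
If $\alpha_t=t$ for all $t$ in Algorithm~\ref{alg}, then Theorem~\ref{th:receive}
holds with the term $\nu^2/T$ deleted from $\Phi$.
\end{proposition}
\begin{proof}
Only Step~4 used $\nu$, so it suffices to derive $Q\le M/2$ from Steps~1--3. Each
$s\ge1$ equals $\pi_t$ for at most one $t$, and $x_0=\bar x_0$. Hence
\eqref{eq:drift} gives $L\seq{x_{\pi_t}-\bar x_{\pi_t}}\le M/10$.

Next, $\bar x_t-\bar x_{\pi_t}$ is the sum of $x_{r_{k+1}}-x_{r_k}$ over those $k$
with $r_{k+1}-1\in W_t$. There are at most $\ell/\tau+1$ such $k$, and each $k$
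occurs for at most $\omega$ values of $t$. Since
$\omega^2\le\ell\omega\le4\tau^2$, we have $(\ell/\tau+1)\omega\le6\tau$. Counting
as in Lemma~\ref{lem:window} and using Step~3, we obtain
\[
L^2\seq{\bar x_t-\bar x_{\pi_t}}^2
\le\frac{6\tau}T\sum_k(L\gamma\tau)^2(v_k+\varepsilon_k)^2
\le6\Big(\frac M{10}\Big)^2 .
\]
Therefore $Q\le(1+\sqrt6)M/10\le M/2$.
\end{proof}

\section{Proofs for Analysis of Gradient Assigning Process}\label{app:assign}

\begin{proof}[Proof of Theorem~\ref{th:assign}]
Each iteration receives one job and assigns one. Thus $|\cA_1|=\tau_C$, and
$|\cA_t\setminus\cR_t|=\tau_C-1$ for $1\le t\le T$. Put
\[
U_t\eqdef\sum_{(i,j)\in\cA_t\setminus\cR_t}\nabla f_i(x_j)\quad(1\le t\le T),
\qquad U_0\eqdef U_1 .
\]
Then $\|U_t\|\le(\tau_C-1)G$. Moreover,
$U_{t+1}-U_t=\nabla f_{k_t}(x_{\alpha_t})-\nabla f_{i_t}(x_{\pi_t})$ for
$0\le t<T$, where both sides vanish at $t=0$. So \eqref{eq:update} can be written
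as
\[
x_{t+1}=x_t-\gamma\big(\nabla f_{k_t}(x_{\alpha_t})+\eta_t\big),\qquad
\eta_t\eqdef\xi_t+U_t-U_{t+1}.
\]
Define $x_{T+1}$ by the same recursion with $\eta_T\eqdef0$. The $U$ terms
telescope over any interval, so Lemma~\ref{lem:noise} gives
\[
\rms{Z_t(\eta)}\le\delta\eqdef3\sqrt\tau\sigma+2(\tau_C-1)G,\qquad t\le T+1 .
\]
The windows of the assigned jobs satisfy $\omega\le\ell\le\wtau_{\max}\le\tau$.
Lemma~\ref{lem:key} therefore applies to these jobs with $t_0=1$ and
$F=\EE f(x_1)-f^*$.

It remains to compare $F$ with $F_1$. The vector $(x_1-y_1)/\gamma$ equals
$U_1-\xi_0$ plus the total noise of the $\tau_C\le\tau$ initial jobs. Hence
\[
\rms{x_1-y_1}\le\gamma\big((\tau_C-1)G+\sigma+\sqrt\tau\sigma\big)\le\gamma\delta .
\]
Smoothness, Young's inequality and Lemma~\ref{lem:descent} give
\[
f(x_1)-f(y_1)\le\frac1{2L}\|\nabla f(y_1)\|^2+L\|x_1-y_1\|^2
\le f(y_1)-f^*+L\|x_1-y_1\|^2,
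\]
so $F\le2F_1+L\gamma^2\delta^2$. Since $L\gamma/T\le1/\tau^2$,
Lemma~\ref{lem:key} yields
\[
\EE\|\nabla f(\hat x_T)\|^2
\le60\Big(\frac{2F_1}{\gamma T}+\frac{\widetilde\Phi+2\delta^2}{\tau^2}\Big).
\]
The theorem follows from $\delta^2\le18\tau\sigma^2+8(\tau_C-1)^2G^2$ and
$1/\tau\le60L\gamma$.
\end{proof}

\end{document}
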